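# How Many Different Decisions Does Fairness Over Time Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fairness-over-time framework of Lodi, Sankaranarayanan and Wang, a decision maker rotates among feasible decisions, and each of $n$ stakeholders condenses the resulting utilities with an aggregation function. We ask how many different decisions the rotation must contain. For every continuous, strictly increasing mean, we prove that the worst-case answer divided by $n$ converges to a limit $\kappa$ that is a positive integer or infinity, and that $\kappa n+1$ decisions always suffice. The number $\kappa$ is a local geometric index of the level sets of the aggregation function, and it does not depend on how unfairness is measured. The same law holds for max-min fairness, with superlevel sets in place of level sets. No smoothness or convexity is assumed. We characterize the case $\kappa=1$, express $\kappa$ through a Hessian in the smooth case, and compute it for standard aggregation functions.

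## 1 Introduction

A decision maker who acts repeatedly can even out the treatment of stakeholders by rotating among several decisions. Every decision in the rotation has a cost of its own: a tour has to be learned by the drivers, and an ambulance layout has to be prepared and staffed. It therefore matters how many *different* decisions a fair schedule uses.

**Counting decisions.** Lodi, Sankaranarayanan and Wang (2022), henceforth LSW, allow stakeholders to aggregate their utilities over time in ways other than averaging. They reformulate the problem in terms of the frequencies of $k$ decisions supplied by column generation, and they bound the number of periods needed to realize such frequencies. They give no bound on $k$.

For the average, Carathéodory's theorem shows that $k=n+1$ is enough. For other aggregation functions, the frequencies that produce a given outcome form an intersection of $n$ curved, possibly nonsmooth hypersurfaces, and that theorem no longer applies.

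**Contributions.** We attach two indices $\kappa_\ge\le\kappa_=$ to an aggregation function and prove the following.

1. If the aggregation function is continuous in the frequencies, every attainable vector of aggregated utilities can be reproduced by frequencies on at most $\kappa_= n+1$ decisions. It can be matched or exceeded with at most $\kappa_\ge n+1$.
2. Both constants are optimal for *each* continuous, strictly increasing mean. In the worst case, minimizing unfairness needs $(\kappa_=+o(1))n$ decisions and maximizing the smallest aggregated utility needs $(\kappa_\ge+o(1))n$.
3. Among these means, the bound $n+1$ for minimizing unfairness holds exactly when the value of a concatenation always lies between the values of its parts. Every other such mean needs at least $(2-o(1))n$ decisions.
4. For a smooth mean, $\kappa_=$ is one plus the *larger* of the numbers of positive and of negative principal curvatures that its level sets can have.

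**Literature Review.** Lodi, Olivier, Pesant and Sankaranarayanan (2021) treat the average and determine the number of periods needed for perfect fairness on particular decision sets.

The standard way to bound the support of a distribution is to hold finitely many expectations fixed and pass to an extreme point (Dubins 1962, Winkler 1988). If fixing $s$ expectations fixes a stakeholder's value, this gives $sn+1$ decisions. Descriptions of a functional by such linear conditions are studied in the theory of elicitation complexity (Frongillo and Kash 2021). Our bound is never worse than this one, and Example 4.1 shows that it can be better by a factor arbitrarily close to two.

Corrao, Fudenberg, Levine and Mudekereza (2026) characterize the support size of optimal lotteries for one agent within classes of concave preferences. We are not aware of an earlier result that determines the dependence on the number of agents for general nonlinear preferences. The property in item 3 is the betweenness axiom of Dekel (1986) and Chew (1989).

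Our proofs borrow three ideas. Examining a farthest point to find definite curvature is classical in differential geometry (Chern and Kuiper 1952). The analytic step of the upper bound is a real version of Słodkowski's (1984) addition theorem for $q$-plurisubharmonic functions; see Harvey and Lawson (2013) and Pawlaschyk (2025) for related real theories. The lower bound uses the alternating-sign pattern of tables with fixed line sums, familiar from Diaconis and Sturmfels (1998). What we add is the resulting Carathéodory-type theorem and a construction that matches it for every mean in the class.

**Paper Organization.** Section 2 sets up the problem. Section 3 defines the indices and states the main results. Section 4 computes the indices, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2 Motivation & Problem Setting

An *instance* consists of a set $\mathcal X$ of feasible, sufficiently efficient decisions and bounded utility functions $u_i:\mathcal X\to\mathbb R$ for $i\in[n]$. A *schedule* is a finite sequence $x^{(1)},\dots,x^{(T)}$ in $\mathcal X$. It gives stakeholder $i$ the value
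$$y_i=\vartheta\big(u_i(x^{(1)}),\dots,u_i(x^{(T)})\big).$$
The aggregation function $\vartheta$ is unchanged when its argument is permuted or repeated. It therefore depends only on the empirical distribution of the utilities (LSW, Theorem 3.2), and we treat it as a function of that distribution.

For a finite set $V$, let $\Delta(V)\subset\mathbb R^V$ be the simplex of distributions on $V$. We write $\Delta^\circ(V)$ for the distributions of full support, $\delta_v$ for a point mass, and $|\cdot|$ for the Euclidean norm.

**Definition 2.1 (Strict Mean).** An aggregation function is *frequency-continuous* if it extends to all finitely supported distributions so as to be continuous on $\Delta(V)$ for every finite $V\subset\mathbb R$. It is a *strict mean* if, in addition:

1. $\vartheta(\delta_v)=v$ for all $v$;
2. $\vartheta(\sum_{j=1}^k p_j\delta_{v_j})$ is jointly continuous in $p$ and $v$ for each $k$;
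3. moving positive mass from a value to a larger value strictly increases $\vartheta$.

The average, the mean absolute deviation (MAD) and the fraction of periods above a threshold are frequency-continuous. So are their linear combinations, maxima and minima. A weakly increasing function satisfying conditions 1 and 2 becomes a strict mean when it is mixed with any positive weight of the average.

For a finite $Y\subseteq\mathcal X$ and frequencies $p\in\Delta(Y)$, put
$$L_ip=\sum_{x\in Y}p(x)\,\delta_{u_i(x)},\qquad y_i(p)=\vartheta(L_ip).$$
Rational $p$ correspond to schedules, and arbitrary $p$ to solutions of the probabilistic relaxation of LSW. For each $n$, fix any continuous unfairness function $\phi:\mathbb R^n\to\mathbb R_{\ge0}$. Thus $\phi(y)=0$ exactly when $y_1=\dots=y_n$.

**Definition 2.2 (Number of Decisions).** Let $N_\phi(n)$ be the least $N$ with the following property: in every instance with $n$ stakeholders, the infimum of $\phi(y)$ over schedules with at most $N$ different decisions equals the infimum over all schedules. Define $N_{\mathrm{mm}}(n)$ in the same way for the supremum of $\min_i y_i$. If no such $N$ exists, the value is $\infty$.

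The length of the schedule is unrestricted in this definition. Even so, a bound need not exist.

**Example 2.1.** Let $\vartheta$ be the Gini mean $T^{-2}\sum_{s,t}\min\{u^{(s)},u^{(t)}\}$. Take decisions $0,\dots,k$ and three stakeholders with
$$u_1(j)-u_1(j-1)=j,\qquad u_2(j-1)-u_2(j)=k+1-j,\qquad u_3\equiv0 .$$
If $S_j$ is the total frequency of decisions $j,\dots,k$, then
$$y_1=u_1(0)+\sum_{j=1}^k jS_j^2,\qquad y_2=u_2(k)+\sum_{j=1}^k(k+1-j)(1-S_j)^2 .$$
Choose $u_1(0)$ and $u_2(k)$ so that both values vanish at the uniform distribution. Completing squares gives
$$y_1+y_2=(k+1)\sum_{j=1}^k\Big(S_j-\frac{k+1-j}{k+1}\Big)^2 .$$
Since $y_3=0$, only the uniform distribution is perfectly fair. By compactness, unfairness is bounded away from zero on distributions that omit a decision. As $k$ is arbitrary, $N_\phi(3)=\infty$. In contrast, we will see that $N_{\mathrm{mm}}(n)\le n+1$ for the same mean.

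## 3 The Index and the Number of Decisions

### 3.1 The index of an aggregation function

A *flat* is an affine subspace of the affine hull of $\Delta(V)$. Codimensions are taken in that hull.

**Definition 3.1 (Index).** Let $A\subseteq\Delta(V)$ be closed and let $F$ be a flat. A point $\mu\in A\cap F\cap\Delta^\circ(V)$ is *exposed in $F$* if some linear function, restricted to $A\cap F$, has a strict local maximum at $\mu$. The index $\operatorname{ind}A$ is the largest dimension of a flat in which a point of $A$ is exposed, or $0$ if there is none. For frequency-continuous $\vartheta$, set
$$\kappa_=(\vartheta)=\sup_{V,c}\ \operatorname{ind}\{\mu\in\Delta(V):\vartheta(\mu)=c\},\qquad
\kappa_\ge(\vartheta)=\sup_{V,c}\ \operatorname{ind}\{\mu\in\Delta(V):\vartheta(\mu)\ge c\},$$
where $V$ ranges over finite subsets of $\mathbb R$ and $c$ over $\mathbb R$.

A flat of codimension $s$ through $\Delta^\circ(V)$ has index $s$, so the index extends codimension to curved sets. The following facts help to estimate it.

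**Lemma 3.1.** Let $A\subseteq\Delta(V)$ be closed.

1. Suppose that through each $\mu\in A\cap\Delta^\circ(V)$ there is a flat of codimension at most $s$ whose points near $\mu$ lie in $A$. Then $\operatorname{ind}A\le s$.
2. Let $Q\subset F\cap\Delta^\circ(V)$ be compact and meet $A$. If a linear function attains its maximum over $A\cap Q$ only in the interior of $Q$ relative to the flat $F$, then some point of $A$ is exposed in $F$.
3. A point of $\{\vartheta\ge c\}$ or $\{\vartheta\le c\}$ that is exposed in a flat of positive dimension is also exposed there as a point of $\{\vartheta=c\}$. Hence $\kappa_\ge\le\kappa_=$. For a strict mean, $\kappa_\ge\ge1$.

The proof is in Appendix A.1.

### 3.2 Matching upper and lower bounds

In what follows, $\diamond$ stands for either of the relations $=$ and $\ge$. The upper bound allows each stakeholder a different aggregation function.

**Theorem 3.2.** Let $Y$ be finite, let $\vartheta_1,\dots,\vartheta_n$ be frequency-continuous, and suppose that
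$$\mathcal S=\{p\in\Delta(Y):\vartheta_i(L_ip)\diamond c_i\text{ for all }i\in[n]\}$$
is nonempty. Then every maximizer of $|p|^2$ over $\mathcal S$ is supported on at most $1+\sum_i\kappa_\diamond(\vartheta_i)$ decisions.

The proof is in Appendix A.2.

The converse faces an obstacle. The index may be attained only in a special flat and only near one point, while an instance cannot directly confine a stakeholder's utility distribution to a flat. The confinement has to come from other stakeholders, who use the same $\vartheta$ and count toward $n$. We show that $o(n)$ of them can confine all the rest at once.

**Theorem 3.3.** Let $\vartheta$ be a strict mean and let $d$ be an integer with $1\le d\le\kappa_\diamond(\vartheta)$. There are $c\in\mathbb R$ and positive integers $D,k$ such that, for every integer $M\ge2$, some instance with
$$M^D+dDM^{D-1}+k+1\ \text{ stakeholders}\qquad\text{and}\qquad dM^D+k\ \text{ decisions}$$
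has the following properties.

1. One stakeholder has constant utility $c$.
2. Exactly one distribution $p$ satisfies $y_i(p)\diamond c$ for all $i$, and it uses every decision.

The proof is in Appendix A.3. Together the two theorems give the main result.

**Theorem 3.4.** For every frequency-continuous aggregation function,
$$N_\phi(n)\le\kappa_=n+1,\qquad N_{\mathrm{mm}}(n)\le\kappa_\ge n+1 .$$
For every strict mean,
$$\lim_{n\to\infty}\frac{N_\phi(n)}n=\kappa_=,\qquad\lim_{n\to\infty}\frac{N_{\mathrm{mm}}(n)}n=\kappa_\ge .$$
In particular, both limits exist and belong to $\{1,2,3,\dots\}\cup\{\infty\}$. They are unchanged if only finite instances with rational utilities are allowed.

The proof is in Appendix A.4.

## 4 Computing the Index

### 4.1 Index one and smooth means

We first determine when Carathéodory's bound remains valid. Mixing distributions corresponds to concatenating utility sequences.

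**Theorem 4.1.** Let $\vartheta$ be a strict mean.

1. $\kappa_\ge=1$ if and only if $\vartheta(t\mu+(1-t)\nu)\le\max\{\vartheta(\mu),\vartheta(\nu)\}$ for all $\mu,\nu$ and $t\in[0,1]$.
2. $\kappa_==1$ if and only if $\vartheta(t\mu+(1-t)\nu)$ always lies between $\vartheta(\mu)$ and $\vartheta(\nu)$.

The proof is in Appendix B.1.

Next, call a strict mean *smooth* if it is $C^2$ with nonzero derivative on every $\Delta^\circ(V)$ with at least two values. Let $H_\mu$ be its Hessian at $\mu$, and let
$$T_\mu=\Big\{w\in\mathbb R^V:\sum_v w(v)=0,\ d\vartheta_\mu(w)=0\Big\}$$
be the tangent space of the level set. Let $r_-$ and $r_+$ be the suprema, over $V$ and $\mu$, of the numbers of negative and of positive eigenvalues of $H_\mu$ restricted to $T_\mu$.

**Theorem 4.2.** For a smooth strict mean, $\kappa_\ge=1+r_-$ and $\kappa_==1+\max\{r_-,r_+\}$.

The proof is in Appendix B.2.

### 4.2 Indices of selected aggregation functions

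We consider three families of strict means. Here $U$ is a random utility with distribution $\mu$.

**Mean–deviation Aggregation.** Take $\vartheta=\mathbb EU-\lambda\,\mathbb E|U-\mathbb EU|$ with $0<\lambda<1/2$. It is strictly increasing because adding $Z\ge0$ to $U$ changes the deviation by at most $2\,\mathbb EZ$.

**Exponential Aggregation.** For distinct nonzero $t_1,\dots,t_s$ and positive weights $\alpha_0,\dots,\alpha_s$ summing to one, take
$$\vartheta=\alpha_0\,\mathbb EU+\sum_{j=1}^s\frac{\alpha_j}{t_j}\log\mathbb Ee^{t_jU}.$$
These are monotone additive statistics in the sense of Mu, Pomatto, Strack and Tamuz (2024).

**Rank-dependent Aggregation.** Let $g:[0,1]\to[0,1]$ be an increasing continuous bijection. For a distribution on $v_0<\dots<v_k$, take
$$\vartheta=v_0+\sum_{j=1}^k(v_j-v_{j-1})\,g(S_j),\qquad S_j=\mathbb P(U\ge v_j).$$
This is a weighted average of percentiles (Yaari 1987). The Gini mean is the case $g(s)=s^2$.

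**Proposition 4.3.** The indices take the following values.

| Aggregation function | $\kappa_\ge$ | $\kappa_=$ |
|---|---|---|
| Mean–deviation | $2$ | $2$ |
| Exponential, with $a$ positive and $b$ negative $t_j$ | $1+a$ | $1+\max\{a,b\}$ |
| Rank-dependent, $g$ piecewise linear with $a$ concave and $b$ convex kinks | $1+a$ | $1+\max\{a,b\}$ |
| Gini mean | $1$ | $\infty$ |

More generally, a rank-dependent mean has $\kappa_\ge=1$ whenever $g$ is convex. It has $\kappa_=<\infty$ if and only if $g$ is piecewise linear with finitely many pieces.

The proof is in Appendix B.3. The next example shows that Theorem 3.2 improves on holding expectations fixed for each stakeholder.

**Example 4.1.** Take an exponential mean with $a=b$, such that no nonempty subfamily of the numbers $\alpha_j/t_j$ sums to zero. Suppose $\vartheta(\mu+\tau w)$ is constant for small $\tau$. Put
$$m=\sum_v w(v)\,v,\qquad h_j=\frac{\sum_v w(v)e^{t_jv}}{\sum_v\mu(v)e^{t_jv}}. \tag{4.1}$$
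Differentiation gives
$$\alpha_0m+\sum_j\frac{\alpha_j}{t_j}\,\frac{h_j}{1+\tau h_j}\equiv0 .$$
If some $h_j\ne0$, the residue at $\tau=-1/h_j$ is a nonempty subsum of the numbers $\alpha_i/t_i$, which is impossible. Hence all $h_j$ vanish, and so does $m$.

Thus every segment in a level set keeps all $2a+1$ expectations constant. Fixing expectations for each stakeholder therefore gives only $(2a+1)n+1$ decisions. Theorem 3.4 gives $(a+1)n+1$ and shows that this constant is optimal.

## 5 Discussion

The number of decisions needed per stakeholder is determined by the aggregation function and by whether the goal is to equalize values or to raise the lowest one. For a finite decision set, the probabilistic relaxation of LSW has an optimal solution with at most $\kappa_=n+1$ columns, however large that set is. By Theorem 3.2, every Pareto-optimal vector of aggregated utilities needs only $\kappa_\ge n+1$ columns. The two requirements can be far apart: with the Gini mean, $n+1$ decisions reach any Pareto-optimal vector, while equalizing three stakeholders can take arbitrarily many.

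**Limitations and future work.** The minimum, the maximum and individual percentiles are not frequency-continuous, and our formula does not extend to them as stated. For example, the minimum is constant on each $\Delta^\circ(V)$, so Definition 3.1 would assign it index $0$. Yet it can require $n-1$ decisions: let $u_n\equiv0$, and for $i,j<n$ let $u_i(j)$ be $0$ if $i=j$ and $1$ otherwise. An index for such functions must account for the boundary of the simplex.

Our results concern values approached as the horizon grows. They do not bound the number of decisions needed for exact optimality at a prescribed horizon, and they do not give an efficient algorithm for finding a sparse solution. The true order of the $o(n)$ term also remains open.

# Appendix

## A Proofs in Section 3

### A.1 Proof of Lemma 3.1

*Part 1.* A flat $F$ through $\mu$ with $\dim F>s$ meets the given flat in at least a line. So $A\cap F$ contains a segment centered at $\mu$, and no linear function has a strict local maximum at $\mu$.

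*Part 2.* Let $\ell$ be the linear function. By compactness, for small $\varepsilon>0$ a maximizer $\mu$ of $\ell+\varepsilon|\cdot|^2$ over $A\cap Q$ is still interior to $Q$. For all $\nu\in A\cap Q$,
$$\ell(\nu-\mu)+2\varepsilon\langle\mu,\nu-\mu\rangle\le-\varepsilon|\nu-\mu|^2 .$$
Hence $\mu$ is exposed in $F$.

*Part 3.* If $\vartheta(\mu)\neq c$, the set contains a neighborhood of $\mu$, so $\mu$ is not exposed in a flat of positive dimension. Thus $\vartheta(\mu)=c$, and a strict local maximum remains one on the smaller set $\{\vartheta=c\}$.

For a strict mean, take $V=\{0,1\}$ and $c=1/2$. The superlevel set is an interval with an endpoint in $\Delta^\circ(V)$, so it has index one. ∎

### A.2 Proof of Theorem 3.2

A function on a Euclidean space is *semiconvex* if adding some multiple of $|\cdot|^2$ makes it convex. We use two standard results (Crandall, Ishii and Lions 1992, Theorem A.2 and Lemma A.3).

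- *Alexandrov's theorem.* A semiconvex function has a second-order Taylor expansion at almost every point.
- *Jensen's lemma.* Suppose a semiconvex function $\Psi$ has a strict local maximum at $x_0$. Then every neighborhood of $x_0$ contains a set of positive measure, each point of which is a local maximizer of $\Psi$ plus some linear function.

We first connect the index with the distance function.

**Claim.** Let $A\subseteq\Delta(V)$ be nonempty and closed, and let $f=\operatorname{dist}(\cdot,A)^2$ on the affine hull of $\Delta(V)$. Suppose that $f$ has a second-order expansion at $z$ with Hessian $H$, and that a point $\mu\in A$ nearest to $z$ has full support. Then $H$ has at most $\operatorname{ind}A$ positive eigenvalues.

Indeed, whenever $\mu+h\in A$,
$$f(z+h)\le|(z+h)-(\mu+h)|^2=f(z).$$
Suppose $H$ is positive definite on a subspace $W$. For small nonzero $h\in W$ with $\mu+h\in A$, the expansion gives
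$$\langle\nabla f(z),h\rangle\le-\tfrac12H(h,h)+o(|h|^2)<0 .$$
So $\mu$ is exposed in $\mu+W$, and $\dim W\le\operatorname{ind}A$. This proves the claim.

**Penalization.** Let $p^*$ maximize $|p|^2$ over the compact set $\mathcal S$. Replace $Y$ by the support of $p^*$, which leaves $p^*$ a maximizer. Put
$$V_i=u_i(Y),\qquad A_i=\{\mu\in\Delta(V_i):\vartheta_i(\mu)\diamond c_i\},\qquad f_i=\operatorname{dist}(\cdot,A_i)^2 .$$
Let $P$ be the affine hull of $\Delta(Y)$. The map $L_i$ sends $P$ onto the affine hull of $\Delta(V_i)$, and $L_ip^*\in A_i\cap\Delta^\circ(V_i)$. Each $-f_i$ is semiconvex, because $|z|^2-f_i(z)=\max_{\mu\in A_i}(2\langle z,\mu\rangle-|\mu|^2)$.

Choose a closed ball $B\subset\Delta^\circ(Y)$ in $P$, centered at $p^*$. A point of $A_i$ nearest to $L_ip$ lies within $2|L_ip-L_ip^*|$ of $L_ip^*$. We can therefore take $B$ so small that all such nearest points have full support for all $p\in B$ and all $i$.

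For $K>0$, let $p_K$ maximize over $B$ the function
$$\Psi_K(p)=|p|^2-\tfrac12|p-p^*|^2-K\sum_if_i(L_ip).$$
We have $\Psi_K(p_K)\ge|p^*|^2$. So every limit point $\bar p$ of $p_K$ as $K\to\infty$ lies in $\mathcal S$ and satisfies $|\bar p|^2-\frac12|\bar p-p^*|^2\ge|p^*|^2$. This forces $\bar p=p^*$. Fix $K$ so large that $p_K$ is interior to $B$.

**Counting dimensions.** The semiconvex function $\Psi(p)=\Psi_K(p)-\frac14|p-p_K|^2$ on $P$ has a strict local maximum at $p_K$. The preimage of a null set under a surjective affine map is null. By Alexandrov's theorem, for almost every $p\in P$, each $f_i$ therefore has a second-order expansion at $L_ip$, with Hessian $H_i$.

Jensen's lemma provides such a point $p\in B$ that locally maximizes $\Psi$ plus a linear function. The second-order condition there is
$$\tfrac12|w|^2\le K\sum_iH_i(L_iw,L_iw)\qquad\text{for all }w\in P-p^* . \tag{A.1}$$
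By the claim, $H_i$ is negative semidefinite on a subspace of codimension at most $\kappa_\diamond(\vartheta_i)$. The vectors $w$ for which each $L_iw$ lies in the corresponding subspace form a subspace of codimension at most $\sum_i\kappa_\diamond(\vartheta_i)$. By (A.1), this subspace is $\{0\}$. Hence $\dim P\le\sum_i\kappa_\diamond(\vartheta_i)$, and $Y$ has $\dim P+1$ elements. ∎

### A.3 Proof of Theorem 3.3

Choose $V$ and $c$ such that $A=\{\mu\in\Delta(V):\vartheta(\mu)\diamond c\}$ has index at least $d$, and let $k$ be the size of $V$. After passing to a subflat, some $\mu\in A$ is exposed by a linear function $\ell$ in a flat $\mu+W\mathbb R^d$. Here $W$ is an injective matrix whose columns sum to zero.

**Step 1: a flat with integer directions.** Choose $\rho>0$ such that $\mu+Wz$ has full support for $|z|\le\rho$, and $\ell(Wz)<0$ whenever $0<|z|\le\rho$ and $\mu+Wz\in A$.

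Let $W'$ be a rational matrix with zero column sums, sufficiently close to $W$. Then $W'$ is injective, the set $Q=\{\mu+W'z:|z|\le\rho\}$ lies in $\Delta^\circ(V)$, and
$$|z|=\rho,\quad\mu+W'z\in A\quad\Longrightarrow\quad\ell(Wz)<0 .$$
The last statement holds because $A$ is closed: a sequence of counterexamples with $W'\to W$ would have a limit point contradicting the choice of $\rho$.

The affine function $\mu+W'z\mapsto\ell(Wz)$ vanishes at $\mu\in A$. It therefore attains its maximum over $A\cap Q$ only in the interior of $Q$. By Lemma 3.1(2), some $\mu^*\in A\cap\Delta^\circ(V)$ is exposed in $\mu+W'\mathbb R^d$.

Clearing denominators gives vectors $w_1,\dots,w_d\in\mathbb Z^V$, each with coordinate sum zero, a radius $r>0$ and a linear form $\lambda$ on $\mathbb R^d$ such that
$$0<|z|\le r,\quad\mu^*+\sum_jz_jw_j\in A\quad\Longrightarrow\quad\lambda(z)<0 . \tag{A.2}$$

**Step 2: directions as alternating sums.** Choose $D\ge1$ with $2^D\ge\|w_j\|_1$ for all $j$. For each $j$, there is a map $\beta_j$ from the subsets of $[D]$ to $V$ with
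$$w_j=\sum_{E\subseteq[D]}(-1)^{|E|}\,\delta_{\beta_j(E)} . \tag{A.3}$$
To construct it, write $w_j$ as a sum of $\|w_j\|_1/2$ point masses minus a sum of equally many. Assign the positive ones to distinct even subsets and the negative ones to distinct odd subsets. Equally many even and odd subsets remain, and we send them all to one fixed value.

**Step 3: the instance.** Let $G=[M]^D$. The decisions are the pairs $(j,x)\in[d]\times G$, together with one extra decision $o_v$ for each $v\in V$.

There is a *main stakeholder* for each $\xi\in G$. With $E(x,\xi)=\{e\in[D]:x_e\ne\xi_e\}$, its utilities are
$$u_\xi(j,x)=\beta_j(E(x,\xi)),\qquad u_\xi(o_v)=v .$$
Exactly $(M-1)^{|E|}$ points $x$ have $E(x,\xi)=E$. So the number $m_v$ of pairs $(j,x)$ with $u_\xi(j,x)=v$ does not depend on $\xi$.

Choose $\eta>0$ with $\sqrt d\,M\eta\le r$ and $\eta m_v<\mu^*(v)$ for all $v$, and set
$$p^*(j,x)=\eta,\qquad p^*(o_v)=\mu^*(v)-\eta m_v .$$
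This is a distribution of full support, and $L_\xi p^*=\mu^*$ for every $\xi$.

A *line* is a set of $M$ decisions $(j,x)$ in which $j$ and all but one coordinate of $x$ are fixed. There are $dDM^{D-1}$ lines. For each set $R$ that is a line or a singleton $\{o_v\}$, add an *auxiliary stakeholder* with utility $\theta_R+1$ on $R$ and $\theta_R$ elsewhere.

Since $0<p^*(R)<1$, this stakeholder's value at $p^*$ is below $c$ when $\theta_R=c-1$ and above $c$ when $\theta_R=c$. By continuity, we can choose $\theta_R$ so that the value is $c$. Strict monotonicity then gives
$$y_R(p)\ge c\iff p(R)\ge p^*(R). \tag{A.4}$$

Finally, add a stakeholder with constant utility $c$. The numbers of stakeholders and decisions are as stated, and $p^*$ satisfies every condition $y_i\diamond c$.

**Step 4: uniqueness.** Let $p$ satisfy all these conditions, and put $q=p-p^*$. For each coordinate direction, the lines in that direction and the singletons $\{o_v\}$ partition the decisions. Since $p$ and $p^*$ both have total mass one, (A.4) forces $p(R)=p^*(R)$ for every $R$. Thus $q$ vanishes at each $o_v$ and sums to zero on each line.

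Consequently, summing $q(j,x)$ over $x_e\ne\xi_e$ has the same effect as setting $x_e=\xi_e$ and changing the sign. Doing this once for each $e\in E$ gives
$$\sum_{x:\,E(x,\xi)=E}q(j,x)=(-1)^{|E|}\,q(j,\xi).$$
Together with (A.3), this yields
$$L_\xi p=\mu^*+\sum_{j=1}^dq(j,\xi)\,w_j .$$

Put $z^\xi=(q(j,\xi))_{j\in[d]}$. Every line has mass $M\eta$ under $p$, so $|z^\xi|\le\sqrt d\,M\eta\le r$. Since $L_\xi p\in A$, (A.2) gives $\lambda(z^\xi)\le0$, with equality only if $z^\xi=0$.

The zero line sums also give $\sum_\xi z^\xi=0$, so $\sum_\xi\lambda(z^\xi)=0$. Hence every $z^\xi$ vanishes, and $p=p^*$. ∎

### A.4 Proof of Theorem 3.4

**Upper bounds.** Take a schedule with frequencies $p$ on a finite set $Y$. Apply Theorem 3.2 with $c_i=y_i(p)$. This gives a distribution $q$ on at most $\kappa_\diamond n+1$ decisions with $y_i(q)\diamond y_i(p)$ for all $i$.

Rational distributions on the support of $q$ correspond to schedules and approximate $q$ arbitrarily well. Continuity of $\vartheta$ and of the objective gives both bounds.

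**Lower bounds.** Fix an integer $d$ with $1\le d\le\kappa_\diamond$. For large $n$, take the largest $M$ for which the instance of Theorem 3.3 has at most $n$ stakeholders. Add copies of the constant stakeholder to reach exactly $n$. Maximality of $M$ gives $M^D\ge n-O(n^{1-1/D})$, so the instance has at least $dn-O(n^{1-1/D})$ decisions.

If $\diamond$ is $=$, the constant stakeholder makes $\phi(y)=0$ equivalent to $y_i=c$ for all $i$. So $p^*$ is the unique minimizer of unfairness. If $\diamond$ is $\ge$, then $p^*$ is the unique maximizer of $\min_iy_i$, with value $c$.

In both cases, schedules approach the optimal value. The distributions that omit a decision form a compact set not containing $p^*$, so on this set the objective stays a positive distance from the optimum. Hence all decisions are needed.

Taking $d=\kappa_\diamond$, or arbitrarily large $d$ if $\kappa_\diamond=\infty$, proves the limits. By joint continuity and compactness, the positive gap survives small perturbations of the utilities. They can therefore be taken rational. ∎

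## B Proofs in Section 4

### B.1 Proof of Theorem 4.1

We may assume that $V$ has at least two values. Put $e=\delta_{\max V}-\delta_{\min V}$. A strict mean is strictly increasing in the direction $e$.

**Sufficiency.** Under the condition in part 1, the set $C_-=\{\nu\in\Delta^\circ(V):\vartheta(\nu)<c\}$ is relatively open and convex. Through any $\mu\in\Delta^\circ(V)$ with $\vartheta(\mu)\ge c$ there is a hyperplane missing $C_-$. Lemma 3.1(1) gives $\kappa_\ge\le1$.

Under the condition in part 2, the set $C_+=\{\nu\in\Delta^\circ(V):\vartheta(\nu)>c\}$ is also open and convex. Let $\mu\in\Delta^\circ(V)$ have $\vartheta(\mu)=c$. Moving along $\pm e$ shows that $\mu$ lies in the closures of both $C_-$ and $C_+$. A hyperplane separating these two sets misses both and contains $\mu$. Near $\mu$ it lies in the level set, so $\kappa_=\le1$.

In both cases, Lemma 3.1(3) gives the reverse inequality.

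**Necessity.** Suppose the condition in part 1 fails. Then the maximum $c$ of $\vartheta$ on some segment $[\mu_0,\mu_1]$ exceeds its values at both ends. After perturbing the ends and redefining $c$, we may assume that both ends lie in one $\Delta^\circ(V)$.

The segment is not parallel to $e$, since $\vartheta$ is not monotone on it. For small $\varepsilon>0$, the set
$$Q=\{\mu_0+t(\mu_1-\mu_0)+se:\ 0\le t\le1,\ |s|\le\varepsilon\}$$
is therefore a parallelogram in $\Delta^\circ(V)$.

On $Q\cap\{\vartheta\ge c\}$ we have $s\ge0$. The value $s=0$ occurs, and only at points with $0<t<1$. Applying Lemma 3.1(2) to $-s$ gives $\kappa_=\ge\kappa_\ge\ge2$.

If instead some mixture has a value below both of its components, the symmetric argument applies to $\{\vartheta\le c\}$. Lemma 3.1(3) then gives $\kappa_=\ge2$. ∎

### B.2 Proof of Theorem 4.2

**Lower bounds.** Let $H_\mu$ be negative definite on a subspace $W\subseteq T_\mu$. Put $c=\vartheta(\mu)$, and choose a direction $e$ with $d\vartheta_\mu(e)=1$. For $w\in W$,
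$$\vartheta(\mu+w+se)-c=s+\tfrac12H_\mu(w,w)+O\big(|s|(|s|+|w|)\big)+o(|w|^2).$$
This is negative for small $(w,s)\neq0$ with $s\le0$. So $-s$ exposes $\mu$, as a point of $\{\vartheta\ge c\}$, in a flat of dimension $\dim W+1$.

If $H_\mu$ is positive definite on $W$, the same argument applies to $\{\vartheta\le c\}$. Lemma 3.1(3) completes both lower bounds.

**Upper bounds.** Let $\ell$ expose a point $\mu$ of $A=\{\vartheta\diamond c\}$ in a flat $F$ of dimension $d\ge2$. Choose a small closed ball $Q\subset F\cap\Delta^\circ(V)$ about $\mu$. Choose $\varepsilon>0$ so that $\psi(\nu)=\ell(\nu)+\varepsilon|\nu-\mu|^2$ is smaller than $\psi(\mu)$ on $A\cap\partial Q$.

Let $h(t)=t^2$ if $\diamond$ is $=$, and $h(t)=\max\{-t,0\}^3$ if $\diamond$ is $\ge$. Both functions are $C^2$. As $K\to\infty$, all limit points of maximizers of $\psi-Kh(\vartheta-c)$ over $Q$ lie in $A$ and have $\psi\ge\psi(\mu)$. So for large $K$, a maximizer $\nu$ is interior to $Q$.

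On the subspace $(F-\nu)\cap T_\nu$, which has dimension at least $d-1$, the second-order condition reads
$$2\varepsilon|w|^2\le K\,h'(\vartheta(\nu)-c)\,H_\nu(w,w).$$
Thus $H_\nu$ is definite on this subspace. When $\diamond$ is $\ge$, it is negative definite, because $h'\le0$. ∎

### B.3 Proof of Proposition 4.3

**Mean–deviation aggregation.** If $\mu$ has mean $m$, fixing the two expectations $\mathbb EU$ and $\mathbb E|U-m|$ fixes $\vartheta$. So $\kappa_=\le2$ by Lemma 3.1(1).

On $V=\{-1,0,1\}$, put $m=\mu(1)-\mu(-1)$ and $\sigma=\mu(1)+\mu(-1)$. The deviation equals $(\sigma+|m|)(1-|m|)$. On the line $\sigma=\frac12+m/\lambda$ we obtain
$$\vartheta=-\tfrac\lambda2-\tfrac\lambda2|m|+O(m^2),$$
which has a strict local maximum at $m=0$. Theorem 4.1 gives $\kappa_\ge\ge2$.

**Exponential aggregation.** This mean is smooth. In the notation (4.1), its Hessian is
$$H_\mu(w,w)=-\sum_j\frac{\alpha_j}{t_j}\,h_j^2 .$$
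Hence $r_-\le a$ and $r_+\le b$.

Choose $V$ on which the functions $1,v,e^{t_1v},\dots,e^{t_sv}$ are linearly independent. Then $m,h_1,\dots,h_s$ can be prescribed freely among directions $w$ with coordinate sum zero. Since $\alpha_0>0$, the equation $d\vartheta_\mu(w)=0$ only determines $m$, so $h_1,\dots,h_s$ remain free on $T_\mu$. Thus $r_-=a$ and $r_+=b$, and Theorem 4.2 applies.

**Rank-dependent aggregation, piecewise linear $g$.** At $\mu\in\Delta^\circ(V)$, the numbers $S_j(\mu)$ are distinct points of $(0,1)$. In the affine coordinates $x_j=S_j(\nu)-S_j(\mu)$, we have near $\mu$
$$\vartheta(\nu)-\vartheta(\mu)=\ell(x)+\sum_j\gamma_j|x_j|. \tag{B.1}$$
Here $\ell$ is linear, at most $a$ of the $\gamma_j$ are negative, and at most $b$ are positive.

Imposing $\ell(x)=0$, and $x_j=0$ whenever $\gamma_j<0$, makes (B.1) nonnegative. So $\kappa_\ge\le1+a$.

For the level set, pair negative coefficients with positive ones until one kind runs out. Impose $|\gamma_i|x_i=|\gamma_j|x_j$ for each pair, $x_j=0$ for each unpaired nonzero coefficient, and $\ell(x)=0$. These are at most $1+\max\{a,b\}$ linear equations, and they make (B.1) vanish. So $\kappa_=\le1+\max\{a,b\}$.

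For the lower bounds, take $V=\{0,\dots,a+1\}$. Place the $S_j(\mu)$ at the $a$ concave kinks and at one further point where $g$ is locally affine. By (B.1), $\ell(x)\ge0$ on $\{\vartheta\ge\vartheta(\mu)\}$ near $\mu$. Equality forces the $a$ kink coordinates to vanish, and then the remaining coordinate too, since $g$ has positive slope there.

Thus $-\ell$ exposes $\mu$ in dimension $a+1$, and $\kappa_=\ge\kappa_\ge\ge a+1$. The same argument with the convex kinks and the sublevel set gives $\kappa_=\ge b+1$.

**Rank-dependent aggregation, general $g$.** If $g$ is convex, then $\vartheta$ is convex in $\mu$, and Theorem 4.1 gives $\kappa_\ge=1$.

Suppose $g$ is not piecewise linear with finitely many pieces. Then it fails to be locally affine at infinitely many points of $(0,1)$. For any $k$, there are therefore $2k$ disjoint closed intervals in $(0,1)$ on which $g$ is not affine. Either $g$ rises above its chord somewhere on each of $k$ of these intervals, or it falls below its chord somewhere on each of $k$ of them.

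In the first case, maximize $g(s)-\text{chord}(s)+\varepsilon s^2$ on each of the $k$ intervals, with $\varepsilon>0$ small. This gives interior points $s_1>\dots>s_k$ and slopes $\sigma_j$ such that, near $s_j$,
$$g(s)\le g(s_j)+\sigma_j(s-s_j)-\varepsilon(s-s_j)^2 .$$
Take $V=\{0,\dots,k\}$ and $S_j(\mu)=s_j$. Near $\mu$, the inequality $\vartheta(\nu)\ge\vartheta(\mu)$ implies $\sum_j\sigma_jx_j\ge\varepsilon|x|^2$. So $\mu$ is exposed in dimension $k$.

In the second case, the symmetric argument applies to the sublevel set. Either way, Lemma 3.1(3) gives $\kappa_=\ge k$. Since $k$ is arbitrary, $\kappa_==\infty$. The Gini mean is covered by taking $g(s)=s^2$. ∎
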